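\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{Theorem}{Theorem}
\newtheorem{Corollary}{Corollary}
\newtheorem{Lemma}{Lemma}[section]
\numberwithin{equation}{section}
\newcommand{\zero}{\mathbf{0}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\title{Multiple Accusations, Deterrence, and a Sliding Standard of Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent\textbf{Abstract:} A court that keeps charges separate acquits some defendants who are almost surely guilty of something. Pei and Strulovici (2020) argue that separation protects deterrence. I ask how likely guilt must be among the acquitted if offenses are to be rare. I use their model, with $n$ potential witnesses, one type of offender and monotone verdicts. I take a limit in which the punishment is large, the retaliation cost is small and behavioral witnesses are rare, at specified relative rates. (i) If the court never convicts at odds of guilt below $l^*$ and always convicts at odds above $Rl^*$, the infimum of the limiting odds of an offense is $l^*\max\{n-R,0\}/(n-1)$, even with commitment. (ii) For $1<R<n$, this value is attained in every equilibrium if the court aggregates the charges but raises the required odds linearly with the number of accusations. (iii) A weighted average of the aggregate and charge-specific probabilities of guilt has a sharp threshold. Offenses vanish in every symmetric equilibrium if the weight on the aggregate is below the standard of proof, and are frequent in every equilibrium if it is above.

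\medskip
\noindent\textbf{Keywords:} standard of proof, deterrence, aggregation of charges, corroboration.\\
\textbf{JEL Codes:} D82, D83, K42.

\section{Introduction}

Suppose that the standard of proof is $90\%$ and that a defendant faces three independent charges, each just short of that standard. A court that examines the charges one at a time acquits him, although he is guilty of something with probability close to $99.9\%$. Harel and Porat (2009) call this practice the \emph{Distinct Probabilities Principle} (DPP). They propose the \emph{Aggregate Probabilities Principle} (APP), which applies the standard to the probability of at least one offense.

Pei and Strulovici (2020), henceforth PS, show that APP can defeat its purpose. In their model, a court that uses APP and a severe punishment ends up requiring corroboration. The offender responds by committing at most one offense. A victim then expects to stand alone, accusations lose their meaning, and offenses are frequent. DPP avoids this outcome, at the cost of acquittals like the one above. PS describe this as a conflict between incentives and ex post fairness, and illustrate it with these two rules.

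This paper asks how large the conflict has to be. \emph{If a court wants offenses to be rare, how probable must it allow a defendant's guilt to become without being bound to convict him?}

Let $\pi^*$ be the standard of proof and let $l^*=\pi^*/(1-\pi^*)$. Say that verdicts have \emph{spread} at most $R$ if nobody is convicted when the odds of his having committed some offense are below $l^*$, and nobody is acquitted when they are above $Rl^*$. APP has spread $1$. In the example, DPP acquits at odds of almost $111\,l^*$.

I answer the question in the baseline game of PS, with any number $n\ge2$ of potential witnesses and under their refinements. The results are asymptotic. The punishment $L$ grows, the witnesses' retaliation cost $c$ shrinks, $cL$ grows slowly, and behavioral witnesses become rare. Section \ref{sec:model} states the rates. In this limit the failure of APP and the success of DPP both hold, so that all rules can be compared on the same footing.

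Theorem \ref{T1} concerns every monotone way of turning reports into verdicts that respects the standard of proof. The court may commit, and may treat witnesses asymmetrically. If the odds of an offense are to fall to $(1-\rho)l^*$, then a defendant with $m$ accusers must be acquitted with probability close to one, although his odds of guilt are at least
\[
l_m=\big(1+(m-1)\rho\big)\,l^* .
\]
Theorem \ref{T2} turns this necessary condition into a rule. Under the \emph{sliding standard} with slope $\rho\in(0,1)$, the court aggregates the charges as under APP, but requires odds $l_m$ when there are $m$ accusations. In every equilibrium, symmetric or not, the odds of an offense converge to $(1-\rho)l^*$. The frontier between fairness and deterrence is therefore
\begin{equation}\label{frontier}
\text{odds of an offense}\;=\;l^*\,\frac{\max\{n-R,\,0\}}{n-1}.
\end{equation}
Making offenses arbitrarily rare costs a factor of exactly $n$ in the odds of guilt.

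Return to three witnesses and a $90\%$ standard. A court that must convict whenever the probability of guilt exceeds $95\%$ cannot bring the probability of an offense below $80\%$. A court that requires about $90\%$, $94.7\%$ and $96.4\%$ after one, two and three accusations can bring it as close to zero as it wishes. Deterrence does not require acquitting at $99.9\%$.

Under the sliding standard the offender never commits two offenses, just as under APP. Yet accusations become arbitrarily informative as $\rho$ approaches one. Negative correlation between offenses is thus compatible with credible testimony. What matters is whether a lone accusation can convict.

Theorem \ref{T3} studies the more obvious compromise, which averages the APP and DPP criteria with weight $\lambda$ on APP. If $\lambda>\pi^*$, every equilibrium deters at most as well as APP in the limit. If $\lambda<\pi^*$, offenses vanish in every symmetric equilibrium. The threshold is the weight at which the court stops regarding the conviction of a guilty defendant on the wrong charge as an error.

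\paragraph{Related Literature:} The model is due to PS. So is the observation that reports collapse when victims expect less corroboration than other witnesses, which is one ingredient of Theorem \ref{T1}. For $n\geq 3$, PS analyze the symmetric equilibria of APP and construct one equilibrium of DPP. In the limit studied here, the endpoints of Theorem \ref{T3} cover all equilibria of APP and all symmetric equilibria of DPP. A revision of their paper (Pei and Strulovici 2021, retitled in 2024) minimizes the expected number of offenses subject to a cap on wrongful convictions. According to its 2021 abstract, one of the two rules always attains the optimum. That cap restricts who is convicted. The constraint studied here also restricts who is acquitted, and it leads to a different rule.

The legal case for aggregation is made by Schauer and Zeckhauser (1996), Harel and Porat (2009), and Porat and Posner (2012). Kaplow (2011) chooses an evidence threshold for its effect on behavior. Lee and Suen (2020) and Cheng and Hsiaw (2022) study accusers who hope for corroboration. Pisanelli and Vaccari (2026) study perpetrators who share misconduct to evade a corroboration requirement. My proofs condition on a witness being pivotal, an idea from the literature on juries (Austen-Smith and Banks 1996, Feddersen and Pesendorfer 1998). Here the content of that event is determined by the offender's choice of victim.

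\section{Model}\label{sec:model}

\subsection{Baseline Model}

The game is that of Section 3 of PS, with $n\ge2$ agents. A principal chooses $\theta\in\{0,1\}^n$, where $\theta_i=1$ is an offense witnessed by agent $i$. Each agent observes $\theta_i$ and a shock $\omega_i$. The agents then simultaneously choose whether to accuse ($a_i=1$) or not ($a_i=0$). A judge observes $a$ and convicts ($s=1$) with probability $q(a)$. Write $|\cdot|$ for the number of ones in a vector, $e_i$ for the $i$th unit vector, and $\zero$ and $\one$ for the constant vectors.

\paragraph{Payoffs:} The principal receives $|\theta|-sL$. Each agent is independently strategic with probability $\delta\in(0,1)$, in which case she receives
\[
(1-s)(\omega_i-b\theta_i-ca_i),\qquad b,c>0 .
\]
Otherwise she is behavioral and accuses with probability $\alpha\in(0,1)$. The shocks are independent and have a common normal cdf $\Phi$.

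\paragraph{Solution Concept:} I impose the two refinements of PS. First, $q(\zero)=0$. Second, $q$ is nondecreasing and is not independent of any agent's report.

An \emph{outcome} consists of such a function $q$, a mixed strategy $\mu$ for the principal, and strategies for the agents, such that the principal and the strategic agents best respond. Beliefs follow Bayes' rule where it applies. An agent $i$ who witnesses an offense of probability zero believes that the principal chose one of his best profiles among those with $\theta_i=1$. This is the implication of properness that PS use.

An outcome imposes no optimality condition on the judge, so it allows for commitment. An \emph{equilibrium} under a conviction rule is an outcome in which $q$ obeys that rule. It is \emph{symmetric} if $\mu$ is exchangeable and all agents use the same strategy.

\paragraph{Fairness:} Denote the prior and posterior odds of guilt by
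\[
z=\frac{\Pr(\theta\ne\zero)}{\Pr(\theta=\zero)},\qquad Z(a)=\frac{\Pr(\theta\ne\zero\mid a)}{\Pr(\theta=\zero\mid a)} .
\]
Fix $\pi^*\in(0,1)$ and $l^*=\pi^*/(1-\pi^*)$. An outcome \emph{respects the standard} if $q(a)>0$ implies $Z(a)\ge l^*$. It has \emph{spread at most} $R\geq 1$ if, in addition, $q(a)<1$ implies $Z(a)\le Rl^*$.

\paragraph{Severe Punishment:} Let $K=cL$. I fix $n,b,\alpha,\Phi,\pi^*$ and consider sequences of parameters $(L,c,\delta)$. A sequence is \emph{severe} if
\begin{itemize}
\item[(S1)] $K\to\infty$, $c$ is bounded, and $\delta$ is bounded away from $0$;
\item[(S2)] $cK^n\to0$;
\item[(S3)] $(1-\delta)K$ is bounded.
\end{itemize}
An example is $c=(\log L)/L$ and $\delta=1-1/L$, with $L\to\infty$. Limits and the word ``eventually'' refer to the sequence.

\subsection{Discussion of the Assumptions}

\paragraph{A Common Limit:} The argument of PS for APP bounds accusation probabilities below by $(1-\delta)\alpha$, and so applies to large $L$ at fixed $\delta$. Their result on DPP sends $\delta$ to $1$ first. A frontier requires one limit for all rules. Theorem \ref{T3} shows that both of their conclusions about deterrence hold along severe sequences. I do not rely on any of their results.

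\paragraph{Small Retaliation Costs:} The cost $c$ is measured relative to the witness's stake in the verdict. It is small when a harsh sentence matters greatly to the accuser as well as to the defendant. Condition (S1) keeps retaliation relevant despite this. Condition (S2) ensures that multiple accusations are not too rare to matter to the principal. It is a substantive restriction: \emph{I do not claim that \eqref{frontier} holds when $c$ is fixed.} Condition (S3) keeps behavioral accusations from swamping strategic ones.

\section{Main Results}

\subsection{The Acquittals That Deterrence Requires}

For $\rho\in(0,1]$ and $m\geq 0$, let $l_m=(1+(m-1)\rho)l^*$. Thus $l_1=l^*$ and $l_0=(1-\rho)l^*$.

\begin{Theorem}\label{T1}
Assume (S1). Consider any sequence of outcomes that respect the standard and satisfy $z\to(1-\rho)l^*$ for some $\rho\in(0,1]$.
\begin{enumerate}
\item \textbf{Accumulating Guilt:} $\liminf Z(a)\ge l_{|a|}$ for every $a$.
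\item \textbf{Unavoidable Acquittals:} If (S2) also holds, then $q(a)\to0$ for every $a$.
\item \textbf{Equality Case:} If $Z(\one)\to l_n$, then $Z(a)\to l_{|a|}$ for every $a$, and the probability of two or more offenses converges to $0$.
\end{enumerate}
\end{Theorem}

The proof is in Appendix \ref{appB}. Its logic has three steps.

\paragraph{Step 1: The Choice of Victim} The expected cost of offense $i$ is proportional to the probability that agent $i$ is pivotal. A principal who is willing to commit no offense therefore commits offense $i$ only as part of a profile under which $i$ is no more likely to be pivotal than under innocence.

\paragraph{Step 2: The Decision to Accuse} Under (S1), an agent's chance of being pivotal is small relative to $c$. Her decision is then very sensitive to proportional changes in that chance. Since victims must accuse more often than other agents, those others cannot be noticeably more likely to be pivotal than victims are.

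\paragraph{Step 3: Adding Up} By Steps 1 and 2, learning that an accuser was pivotal does not raise the odds of guilt in the limit. But a pivotal accusation produces a conviction, which requires odds $l^*$. So the bare fact that agent $i$ accuses must raise the odds from $z$ to at least $l^*$, an increment of $\rho l^*$. Increments from different accusers at least add up, which gives odds $z+m\rho l^*=l_m$. Finally, a substantial probability of conviction at any profile would deter an offense that is committed with positive probability.

\subsection{A Sliding Standard of Proof}

The \emph{sliding standard with slope $\rho$} acquits when $a=\zero$. When $a\neq\zero$, it convicts if $Z(a)>l_{|a|}$, acquits if $Z(a)<l_{|a|}$, and permits any randomization at equality. The rule does not depend on $n$, on the punishment, or on the witnesses' preferences. As $\rho\to1$, it multiplies the required odds by the number of accusations. This resembles a Bonferroni correction, although the judge is Bayesian and the reason for it is incentives.

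\begin{Theorem}\label{T2}
Fix $\rho\in(0,1)$ and a severe sequence. Under the sliding standard with slope $\rho$, an equilibrium eventually exists. Every sequence of equilibria has the following properties.
\begin{enumerate}
\item \textbf{Lone Accusations Can Convict:} Eventually, $q(a)\in(0,1)$ and $Z(a)=l_{|a|}$ for every $a\ne\zero$.
\item \textbf{Single Offenses:} Eventually, the principal commits at most one offense.
\item \textbf{Deterrence:} $z\to(1-\rho)l^*$.
\item \textbf{Credibility:} For every $i$, $\displaystyle\liminf\frac{\Pr(a_i=1\mid\theta_i=1)}{\Pr(a_i=1\mid\theta_i=0)}\ge\frac1{1-\rho}$.
\end{enumerate}
\end{Theorem}

The proof is in Appendix \ref{appD}. To see why a corroboration requirement cannot arise, suppose that conviction needed two or more accusations, and hence odds of at least $l_2$. By Step 3, a single accusation would already produce odds of about $l_2>l_1$. The judge would have to convict on that accusation for sure. Lone accusations must therefore convict with positive probability. The judge is then indifferent at every $a\ne\zero$, and these $2^n-1$ indifference conditions determine the principal's strategy from the accusation probabilities.

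\begin{Corollary}\label{C1}
Fix $R\ge1$ and a severe sequence. Every sequence of outcomes with spread at most $R$ satisfies
\[
\liminf z\;\ge\; l^*\,\frac{\max\{n-R,0\}}{n-1}.
\]
The bound is attained by APP if $R=1$, and by the sliding standard with slope $(R-1)/(n-1)$ if $1<R<n$. If $R\ge n$, it is approached by sliding standards as $\rho\to1$.
\end{Corollary}

\begin{proof}
If the bound fails, then $z\to(1-\rho)l^*$ along a subsequence, with $(R-1)/(n-1)<\rho\le1$. By Theorem \ref{T1}, eventually $q(\one)<1$ and $Z(\one)>Rl^*$, a contradiction. The sliding standard has spread at most $1+(n-1)\rho$, so Theorem \ref{T2} gives the claims for $R>1$. The case $R=1$ follows from part 1 of Theorem \ref{T3} below.
\end{proof}

For $1<R<n$, part 3 of Theorem \ref{T1} shows that the solution is essentially unique. Any sequence of outcomes that attains the bound has, in the limit, the posterior odds of the sliding standard and no multiple offenses.

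\section{Blending APP and DPP}

For $\lambda\in[0,1]$, the \emph{blended rule} convicts if
\begin{equation}\label{blend}
\lambda\Pr(\theta\ne\zero\mid a)+(1-\lambda)\max_i\Pr(\theta_i=1\mid a)
\end{equation}
exceeds $\pi^*$, acquits if it is below $\pi^*$, and permits any randomization at equality. It is DPP when $\lambda=0$ and APP when $\lambda=1$.

This rule is optimal ex post for a judge who receives $0$ from acquitting, must name a charge $i$ in order to convict, and then receives
\begin{equation}\label{u}
u_i(\theta)=\begin{cases}1-\pi^*&\text{if }\theta_i=1,\\ \lambda-\pi^*&\text{if }\theta_i=0\text{ and }\theta\ne\zero,\\ -\pi^*&\text{if }\theta=\zero.\end{cases}
\end{equation}
The middle entry is her payoff from convicting a guilty defendant on the wrong charge.

\begin{Theorem}\label{T3}
Fix $\lambda$ and a severe sequence, and suppose that the judge uses the blended rule.
\begin{enumerate}
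\item \textbf{Above the Threshold:} If $\lambda>\pi^*$, an equilibrium eventually exists, and every sequence of equilibria satisfies $\liminf z\ge l^*$. If $\lambda=1$, then $z\to l^*$.
\item \textbf{Below the Threshold:} If $\lambda<\pi^*$, a symmetric equilibrium eventually exists. Every sequence of symmetric equilibria satisfies $z\to0$ and, for every $a$,
\[
Z(a)\to l^*\,\frac{(1+\kappa)^{|a|}-1}{\kappa},\qquad\text{where }\kappa=\frac{\pi^*-\lambda}{1-\pi^*}.
\]
\item \textbf{At the Threshold:} If $\lambda=\pi^*$, every number in $(0,nl^*)$ is the limit of $z$ along some sequence of symmetric equilibria.
\end{enumerate}
\end{Theorem}

The proof is in Appendix \ref{appE}. With a $90\%$ standard, a court can put weight $89\%$ on APP and still deter in every symmetric equilibrium. With weight $91\%$, the limiting probability of an offense is at least $90\%$.

Below the threshold, the limiting spread is $((1+\kappa)^n-1)/\kappa$. Under DPP, $\kappa=l^*$ and the spread is exponential in $n$. As $\lambda$ rises to $\pi^*$, the spread falls to $n$, the least value that Corollary \ref{C1} allows when offenses vanish. A judge with payoffs \eqref{u} can thus approach this end of the frontier without commitment.

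At $\lambda=\pi^*$, the rule asks whether some specific charge is $l^*$ times as likely as complete innocence. This is close in spirit to the comparison of competing accounts proposed by Cheng (2013).

\section{Concluding Remarks}

\paragraph{Aggregation and the Standard of Proof:} The choice between APP and DPP concerns the event to which a fixed standard is applied. In the limit studied here, a court can keep the aggregate event and vary the standard instead. PS give two examples of troubling acquittals with two accusers: $96\%$ guilt under a $90\%$ standard, and $99\%$ guilt under a $50\%$ standard. Every sliding standard convicts at both of these posteriors.

\paragraph{Limitations:} The spread is a worst-case measure, and does not weight acquittals by how often they occur. As in PS, the equilibria rely on the judge's randomization and on small conviction probabilities. I have treated a single type of principal. I do not know whether offenses also vanish in all asymmetric equilibria when $\lambda<\pi^*$.

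\appendix

\section{Preliminaries}\label{appA}

\paragraph{Notation:} Fix an outcome. Let $p_i=\Pr(\theta_i=1)$, and call agent $i$ \emph{active} if $p_i>0$. Let $\Psi_i^d$ be the probability that she accuses when $\theta_i=d$, and put
\[
\Delta_i=\Psi_i^1-\Psi_i^0,\qquad I_i=\frac{\Psi_i^1}{\Psi_i^0},\qquad r_i=\frac{1-\Psi_i^1}{1-\Psi_i^0},\qquad \bar r=\prod_i r_i .
\]
Define
\[
A_i(\theta)=\E[q(1,a_{-i})\mid\theta],\qquad B_i(\theta)=\E[q(0,a_{-i})\mid\theta],\qquad v_i(\theta)=A_i(\theta)-B_i(\theta).
\]
These depend only on $\theta_{-i}$. The pivot probability $v_i$ is positive, by the second refinement and the presence of behavioral agents. The probability of conviction is
\[
x(\theta)=B_i(\theta)+\Psi_i^{\theta_i}v_i(\theta),
\]
and the principal's payoff is $U(\theta)=|\theta|-Lx(\theta)$. Adding offense $i$ changes this payoff by $1-L\Delta_iv_i(\theta)$.

Let $A_i^d,B_i^d,v_i^d$ denote expectations under agent $i$'s belief after observing $\theta_i=d$. A strategic agent accuses when $\omega_i$ is below
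\begin{equation}\label{cut}
\omega_i^d=bd-c\,\frac{1-A_i^d}{v_i^d}.
\end{equation}
Hence $\Psi_i^d=\delta\Phi(\omega_i^d)+\eta$, where $\eta=(1-\delta)\alpha$. Since $\omega_i^d\le b$, every agent is silent with probability at least $\zeta=1-\max\{\Phi(b),\alpha\}>0$.

When $\mu(\zero)>0$, put $w(\theta)=\mu(\theta)/\mu(\zero)$ and $t_i=p_i(I_i-1)/\mu(\zero)$. Bayes' rule gives
\begin{equation}\label{bayes}
Z(a)=\sum_{\theta\ne\zero}w(\theta)\prod_{i:\theta_i=1}\big(r_i+(I_i-r_i)a_i\big).
\end{equation}

I use three properties of the normal distribution. As $K\to\infty$, $|\Phi^{-1}(1/K)|=O(\sqrt{\log K})$. For fixed $g>0$ and $\omega\to-\infty$, we have $\Phi(\omega-g)/\Phi(\omega)\to0$ and $\log\Phi(\omega-g)/\log\Phi(\omega)\to1$.

\begin{Lemma}\label{L1}
Suppose that $p_i<1$ for all $i$. Then $\Delta_i>0$ for all $i$. Let $k_i=1/(L\Delta_i)=c/(K\Delta_i)$.
\begin{enumerate}
\item[(a)] If $\mu(\theta)>0$, then $v_i(\theta)\le k_i$ when $\theta_i=1$, and $v_i(\theta)\ge k_i$ when $\theta_i=0$.
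\item[(b)] If $\mu(\theta)>0$, then
\[
0\le x(\theta)-x(\zero)\le\frac nL,\qquad 0\le A_i(\theta)-A_i(\zero)\le\frac n{L\Psi_i^0},\qquad 0\le B_i(\theta)-B_i(\zero)\le\frac n{L\zeta}.
\]
\item[(c)] If $\mu(\zero)>0$, then every $\theta$ in the support of $i$'s belief after $\theta_i=1$ satisfies $v_i(\theta)\le v_i(\zero)$ and $x(\theta)\le x(e_i)+n/L$. This holds whether or not $i$ is active.
\end{enumerate}
\end{Lemma}

\begin{proof}
Some optimal profile omits offense $i$. At that profile $L\Delta_iv_i\ge1$, so $\Delta_i>0$. Part (a) says that adding or removing one offense is not profitable.

Since $q$ is nondecreasing and all $\Delta_j$ are positive, $x$, $A_i$ and $B_i$ are nondecreasing in $\theta$. The first bound in (b) follows from $U(\theta)\ge U(\zero)$. The other two follow from
\[
\Psi_i^0\big(A_i(\theta)-A_i(\zero)\big)+(1-\Psi_i^0)\big(B_i(\theta)-B_i(\zero)\big)=x(0,\theta_{-i})-x(\zero)\le n/L .
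\]

In (c), $\theta$ is a best profile among those with $\theta_i=1$. Thus $U(\theta)\ge U(e_i)$, which gives the bound on $x(\theta)$. Also $U(\zero)\ge U(\theta-e_i)$. Therefore $U(\theta)-U(\theta-e_i)\ge U(e_i)-U(\zero)$, which is $v_i(\theta)\le v_i(\zero)$.
\end{proof}

If $\mu(\zero)>0$, then $r_i<1<I_i$. Using $\prod_i(1+y_i)\ge1+\sum_iy_i$ for $y_i\geq 0$, we obtain from \eqref{bayes}
\begin{equation}\label{add}
1+Z(a)\;\ge\;\bar r\sum_\theta w(\theta)\prod_i\big(1+(I_i-1)\theta_ia_i\big)\;\ge\;\bar r\Big(1+z+\sum_ia_it_i\Big).
\end{equation}

\begin{Lemma}\label{L2}
Assume (S1) and (S2), and consider outcomes with $p_i<1$ for all $i$. Let $N$ be the set of active agents and $\one_N$ its indicator vector. Then $v_i^0=o(c)$ and $K\Delta_i\to\infty$ for $i\in N$, and $q(\one_N)=o(K^{-1/2})$.
\end{Lemma}

\begin{proof}
By passing to subsequences, we may take $N$ constant. Fix $i\in N$. Lemma \ref{L1}(a) gives $v_i^1\le k_i\le v_i^0$. Note that $1/L=o(c)$.

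Suppose that $v_i^0\ge\varepsilon c$ along a subsequence. Then $\omega_i^0\in[-1/\varepsilon,0]$, so $\Psi_i^0$ is bounded away from zero. By Lemma \ref{L1}(b), both $A_i^1-A_i^0$ and $v_i^1-v_i^0$ are $O(1/L)$. Hence $v_i^1/v_i^0\to1$, and \eqref{cut} gives $\omega_i^1-\omega_i^0\to b$. So $\Delta_i$ is bounded away from zero and $k_i=O(1/L)$. This contradicts $k_i\ge v_i^1\ge(\varepsilon-o(1))c$. Thus $v_i^0=o(c)$. It follows that
\[
K\Delta_i\ge c/v_i^0\to\infty\qquad\text{and}\qquad v_i(\zero)\le v_i^0+n/(L\zeta)=o(c).
\]

Next, $v_i^1\le v_i^0$ implies $A_i^1-A_i^0\le B_i^1-B_i^0\le n/(L\zeta)$. Since $v_i^0\ge k_i\ge1/L$ and $c\to0$, eventually
\[
\omega_i^1-\omega_i^0\le b+c\,\frac{A_i^1-A_i^0}{v_i^0}\le b+\frac{nc}\zeta\le b+1 .
\]
Eventually we also have $\Phi(\omega_i^1)\ge\Delta_i\ge1/K$. Therefore
\[
\Psi_i^0\ge\delta\,\Phi\big(\Phi^{-1}(1/K)-b-1\big)=K^{-1-o(1)}\qquad\text{for all }i\in N .
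\]
If $a\le\one_N$ and $a_i=1$, it follows that
\[
q(a)-q(a-e_i)\le\frac{v_i(\zero)}{\Pr(a_{-i}\mid\theta=\zero)}\le cK^{n-1+o(1)} .
\]
Sum these increments along a path from $\zero$ to $\one_N$ and apply (S2).
\end{proof}

The next lemma says that being pivotal adds no evidence of guilt. Let $h_i(a_{-i})=q(1,a_{-i})-q(0,a_{-i})$, and define a probability distribution on $a_{-i}$ by
\[
\xi_i(a_{-i})=\frac{h_i(a_{-i})\Pr(a_{-i}\mid\theta=\zero)}{v_i(\zero)} .
\]

\begin{Lemma}\label{L3}
Consider outcomes in which $\mu(\zero)$ is bounded away from zero and, for all $i$, $v_i^0=o(c)$ and $A_i^1\to0$. Then $\bar r\to1$ and, for all $i$, $v_i^0\le(1+o(1))v_i(\zero)$ and
\begin{equation}\label{key}
\sum_{a_{-i}}\xi_i(a_{-i})Z(1,a_{-i})\le z+t_i+o(1).
\end{equation}
\end{Lemma}

\begin{proof}
By Lemma \ref{L1}(c), $v_i^1\le v_i(\zero)\le v_i^0/\mu(\zero)=o(c)$. So $\omega_i^1\to-\infty$, $\Delta_i\to0$ and $r_i\to1$.

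Since $\Delta_i>0$, we have $\omega_i^1>\omega_i^0\ge-c/v_i^0$. By \eqref{cut}, this rearranges to
\[
\frac{v_i^0}{v_i^1}<\frac{1+bv_i^0/c}{1-A_i^1}=1+o(1).
\]
Hence $v_i^0\le(1+o(1))v_i(\zero)$.

Finally,
\[
1+Z(1,a_{-i})=\sum_\theta w(\theta)I_i^{\theta_i}\,\frac{\Pr(a_{-i}\mid\theta)}{\Pr(a_{-i}\mid\theta=\zero)} .
\]
Averaging with the weights $\xi_i$ gives
\[
1+\sum_{a_{-i}}\xi_i(a_{-i})Z(1,a_{-i})=\frac{p_iI_iv_i^1+(1-p_i)v_i^0}{\mu(\zero)\,v_i(\zero)}\le\frac{p_iI_i+1-p_i+o(1)}{\mu(\zero)}=1+z+t_i+o(1).\qedhere
\]
\end{proof}

\begin{Lemma}\label{L4}
Along a severe sequence, consider outcomes in which $0<p_i<1$ and $v_i(\theta)\le v_i(\zero)$ for all $i$ and $\theta$. Then $I_i\to\infty$ for all $i$.
\end{Lemma}

\begin{proof}
By Lemma \ref{L2}, $q(\one)=o(K^{-1/2})$ and $K\Delta_i\to\infty$. Since $\Phi(\omega_i^1)\geq\Delta_i$ and $v_i^1\le k_i$, eventually
\[
\Phi^{-1}(1/K)\le\omega_i^1\le b-(1-q(\one))K\Delta_i .
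\]
So $\omega_i^1\to-\infty$ and $K\Delta_i=O(\sqrt{\log K})$ for every $i$. As $1-r_i\le\Delta_i/\zeta$, we get $1/\bar r-1=O(\sqrt{\log K}/K)$.

For every $\theta$ we have $\Pr(a_{-i}\mid\theta)\ge\bar r\Pr(a_{-i}\mid\theta=\zero)$. Hence $v_i^1\ge\bar r\,v_i(\zero)\ge\bar r\,v_i^0$. Using \eqref{cut} and $v_i^0\ge k_i$,
\[
\omega_i^1-\omega_i^0\ge b-K\Delta_i\big(q(\one)+1/\bar r-1\big)=b-o(1).
\]
Therefore $1/I_i\le\Phi(\omega_i^0)/\Phi(\omega_i^1)+\eta/\Delta_i\to0$, where the last term vanishes by (S3).
\end{proof}

\section{Proof of Theorem \ref{T1}}\label{appB}

Since $z$ converges, $\mu(\zero)=1/(1+z)$ is eventually bounded away from zero. I first verify the other hypotheses of Lemma \ref{L3}.

We have $\Pr(a)=(1+Z(a))\mu(\zero)\Pr(a\mid\theta=\zero)$. Respect for the standard and Lemma \ref{L1}(b) give
\[
\frac{1+l^*}{1+z}\,x(\zero)\le\E[q(a)]\le x(\zero)+\frac nL .
\]
Since $\lim z<l^*$, it follows that $x(\zero)=O(1/L)$. So $x(\theta)=O(1/L)$ on the support of $\mu$. Because $x(\theta)\geq\Psi_i^0v_i(\theta)$, we obtain $\Psi_i^0v_i^0=O(1/L)=o(c)$ for every $i$.

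If $v_i^0\ge\varepsilon c$ along a subsequence, then $\Psi_i^0\ge\delta\Phi(-1/\varepsilon)$, which contradicts this estimate. Thus $v_i^0=o(c)$, and $v_i(\zero)\le v_i^0/\mu(\zero)\to0$. By Lemma \ref{L1}(c),
\[
A_i^1=B_i^1+v_i^1\le x(e_i)+\frac nL+v_i(\zero)\le x(\zero)+\frac nL+2v_i(\zero)\to0 .
\]

Lemma \ref{L3} now applies. If $\xi_i(a_{-i})>0$, then $q(1,a_{-i})>0$ and so $Z(1,a_{-i})\ge l^*$. Inequality \eqref{key} yields
\begin{equation}\label{tbound}
\liminf t_i\ge\rho l^*\qquad\text{for every }i .
\end{equation}

\paragraph{Statement 1:} Combine \eqref{add}, \eqref{tbound} and $\bar r\to1$.

\paragraph{Statement 2:} By \eqref{tbound}, all agents are eventually active. Lemma \ref{L2} gives $q(\one)\to0$.

\paragraph{Statement 3:} Let
\[
\Gamma(a)=\sum_\theta w(\theta)\Big[\prod_i\big(1+(I_i-1)\theta_ia_i\big)-1-\sum_i(I_i-1)\theta_ia_i\Big].
\]
Expanding the product shows that $\Gamma$ is nonnegative and nondecreasing. By \eqref{bayes},
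\[
Z(a)\le z+\sum_ia_it_i+\Gamma(a),
\]
with equality at $a=\one$. If $Z(\one)\to l_n$, then \eqref{tbound} forces $t_i\to\rho l^*$ for all $i$ and $\Gamma(\one)\to0$. So $\limsup Z(a)\le l_{|a|}$. Moreover, $\Gamma(\one)\ge\Pr(|\theta|\ge2)\min_i(I_i-1)^2$, and $I_i-1\ge\mu(\zero)t_i$ is bounded away from zero. Hence $\Pr(|\theta|\ge2)\to0$. \qed

\section{Constructing Outcomes}\label{appC}

This appendix fixes a severe sequence and constructs symmetric outcomes. I drop agent subscripts. The principal commits at most one offense, and $w(e_i)=w>0$ for all $i$. All observations are therefore on path. An agent who has seen no offense assigns probability
\[
\beta=\frac{(n-1)w}{1+(n-1)w}
\]
to an offense against someone else.

\begin{Lemma}\label{L5}
Fix $J>1$ and $C>0$. Outcomes of each of the following two kinds eventually exist.
\begin{enumerate}
\item[(a)] $I/r=J$ and $0<q(a)<1$ for all $a\ne\zero$. Here $r\to1$, and we may prescribe either $w=C/r$ or $w=C/I$.
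\item[(b)] $I>1$, $w=C/I$, $0<q(\one)<1$, and $q(a)=0$ for all $a\ne\one$.
\end{enumerate}
\end{Lemma}

\begin{proof}
In each case I define candidates that depend continuously on $(X,y)\in[M,\log K]\times[y_-,y_+]$, where $M$ is a large constant. Put $\Delta=X/K$ and $k=c/X$. The quantities $v$ and $A$ are computed from the candidate's accusation probabilities. Let $\tau=v^0/k-1$.

\emph{Candidates for (a).} The condition $I/r=J$ reads
\[
\Delta=\frac{(J-1)\Psi^0(1-\Psi^0)}{1+(J-1)\Psi^0}.
\]
Near zero, this determines $\Psi^0$ continuously from $\Delta$, with $\Psi^0\sim\Delta/(J-1)$. Uniformly in $X$, we have $r\to1$, $I\to J$ and $\beta\to\beta_\infty$ for some $\beta_\infty>0$. Let $y_-=0$ and $y_+=\beta_\infty(J-1)/(2(n-1))$, and set
\[
q(a)=q_1|a|+q_2\binom{|a|}2,\qquad q_2=\frac{yk}{\beta\Delta},\qquad q_1=k-(n-1)\Psi^0q_2 .
\]
Then $q_1\ge(1/2-o(1))k>0$ and $q(\one)=O(cK)$. Also $v_i(\theta)=k+q_2\Delta|\theta_{-i}|$, so $\tau=y$.

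\emph{Candidates for (b).} Let $y_-=1/\log K$ and $y_+=1$. Set $\Psi^0=\Delta/y$, so that $I=1+y$. Set $q(\one)=k/(\Psi^0)^{n-1}$, and $q(a)=0$ otherwise. Then $q(\one)=O(cK^{n-1})$. Also $v_i(\theta)=kI^{|\theta_{-i}|}$, so $\tau=\beta y$.

\emph{The principal.} In both cases $v_i(\theta)\ge v_i(\zero)=k=1/(L\Delta)$. So $\zero$ and all the $e_i$ are optimal, and $v^1=k$. By (S2), $q(\one)=o(1/K)$. Thus $q$ eventually takes values in $[0,1)$, and it satisfies both refinements.

\emph{The agents.} By (S3), we can choose $M$ so that eventually $\Psi^0\ge\max\{2\eta,1/K\}$ on the whole rectangle. Define $\omega^d=\Phi^{-1}((\Psi^d-\eta)/\delta)$. The following estimates are uniform on the rectangle. Since $\Psi^1\to0$ and $\Psi^0-\eta\geq 1/(2K)$, we have $\omega^d\to-\infty$ and $|\omega^d|=O(\sqrt{\log K})$. Since $1<\Phi(\omega^1)/\Phi(\omega^0)\le2I$ and $I$ is bounded, $\omega^1-\omega^0\to0$. Finally, $A^d=o(1/K)$.

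The two cutoff equations \eqref{cut} hold if $G_1=G_2=0$, where
\begin{align*}
G_1&=X(1-A^1)-(b-\omega^1),\\
G_2&=-\omega^0(1+\tau)(1-A^1)-(b-\omega^1)(1-A^0).
\end{align*}
Eventually $G_1<0$ on the side $X=M$ and $G_1>0$ on the side $X=\log K$. On the side $y=y_-$ we have $\tau|\omega^0|\to0$, so $G_2\to-b$. On the side $y=y_+$, $\tau$ is bounded away from zero, so $G_2\to+\infty$.

The Poincar\'e--Miranda theorem (Kulpa 1997) states that a continuous map from a rectangle to $\mathbb R^2$ has a zero if, for $j=1,2$, its $j$th component is nonpositive where the $j$th coordinate is smallest and nonnegative where it is largest. It gives the required candidate.
\end{proof}

\section{Proof of Theorem \ref{T2}}\label{appD}

\paragraph{Existence:} Apply Lemma \ref{L5}(a) with $J=1+n\rho/(1-\rho)$ and $w=l_0/(nr)$. By \eqref{bayes},
\[
Z(a)=nwr+w(I-r)|a|=l_0+\rho l^*|a|=l_{|a|}.
\]
So $q$ obeys the sliding standard.

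\medskip
Now take any sequence of equilibria. All claims below hold eventually.

\paragraph{Step 1: The prior odds are bounded.} Some agent is active. Otherwise $Z\equiv0$ and $q\equiv0$, which violates the second refinement.

Suppose that $q(e_i)=1$. Then $A_i\equiv1$, so agent $i$'s cutoffs are $b$ and $0$. Also $v_i(\theta)\ge\zeta^{n-1}$ for all $\theta$. So $L\Delta_iv_i(\theta)>1$ for all $\theta$, and $i$ is not active.

An active agent $i$ therefore has $q(e_i)<1$, and hence $Z(e_i)\le l^*$. This implies $\mu(\zero)>0$. Since $I_i>1$ and $r_j\ge\zeta$, equation \eqref{bayes} gives $\zeta^{n-1}z\le Z(e_i)\le l^*$.

\paragraph{Step 2: All agents are active.} Let $N$ be the set of active agents. By \eqref{bayes}, $Z(\one)=Z(\one_N)$. Lemma \ref{L2} gives $q(\one_N)<1$, and the refinements give $q(\one)>0$. Hence
\[
l_n\le Z(\one)=Z(\one_N)\le l_{|N|},
\]
so $|N|=n$. Lemma \ref{L2} now gives $q(\one)\to0$ and $v_i^0=o(c)$ for all $i$. Thus Lemma \ref{L3} applies.

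\paragraph{Step 3: Lone accusations can convict.} If $\xi_i(a_{-i})>0$, then $Z(1,a_{-i})\ge l_{1+|a_{-i}|}$. Apply \eqref{key}, and then \eqref{add} with $Z(e_i)\le l^*$:
\[
l^*+\rho l^*\big(1-\xi_i(\zero)\big)\le z+t_i+o(1)\le\frac{1+l^*}{\bar r}-1+o(1)=l^*+o(1).
\]
So $\xi_i(\zero)\to1$, and in particular $q(e_i)>0$. By monotonicity, $0<q(a)<1$ for every $a\ne\zero$. Hence $Z(a)=l_{|a|}$ for every such $a$. This proves statement 1.

\paragraph{Step 4: At most one offense is committed.} Let $\chi=Z(\zero)-l_0$. By Step 3 and \eqref{bayes},
\begin{equation}\label{poly}
\sum_{\theta\ne\zero}w(\theta)\prod_{i:\theta_i=1}\big(r_i+(I_i-r_i)a_i\big)=l_0+\rho l^*\sum_ia_i+\chi\prod_i(1-a_i)
\end{equation}
on $\{0,1\}^n$. Both sides are multilinear, so this is an identity of polynomials. For a set $T$ with $|T|\ge2$, the coefficients of $\prod_{i\in T}a_i$ give
\[
(-1)^{|T|}\chi\ge w(\one_T)\prod_{i\in T}(I_i-r_i)\ge0 .
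\]
Sets of size two give $\chi\ge0$. If $n\ge3$, sets of size three give $\chi\le0$. Then $w(\one_T)=0$ whenever $|T|\ge2$.

If $n=2$, suppose that $\mu(\one)>0$ along a subsequence. Lemma \ref{L1}(c) gives $v_i(\one)\le v_i(\zero)$ for both agents, and these are the only values of $v_i$. By Lemma \ref{L4}, $I_i\to\infty$. Evaluate \eqref{poly} at $a_i=-r_i/(I_i-r_i)$, which tends to $0$. The left side is zero and the right side is at least $l_0-o(1)>0$. This contradiction proves statement 2.

\paragraph{Step 5: Limits.} The left side of \eqref{poly} is now affine, so $\chi=0$ and
\[
\sum_iw(e_i)r_i=l_0,\qquad w(e_i)(I_i-r_i)=\rho l^*\quad\text{for all }i .
\]
Since $r_i\to1$, the first equation gives $z=\sum_iw(e_i)\to l_0$. The two equations together give $I_i/r_i-1\ge\rho l^*/l_0=\rho/(1-\rho)$. These are statements 3 and 4. \qed

\section{Proof of Theorem \ref{T3}}\label{appE}

Let $V_i(a)=\sum_\theta\mu(\theta)u_i(\theta)\Pr(a\mid\theta)$. The difference between \eqref{blend} and $\pi^*$ has the sign of $\max_iV_i(a)$. When $\mu(\zero)>0$, it also has the sign of $W(a)-\pi^*$, where
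\[
W(a)=\max_i\sum_{\theta\ne\zero}w(\theta)u_i(\theta)\prod_{j:\theta_j=1}\big(r_j+(I_j-r_j)a_j\big).
\]
Every equilibrium respects the standard, because \eqref{blend} is at most the probability of guilt. Every equilibrium has $p_i<1$ for all $i$, since otherwise the judge would convict at $a=\zero$. Some agent is active, since otherwise $q\equiv0$.

\paragraph{Statement 1:} Here $u_i(\theta)>0$ for all $\theta\ne\zero$. So $W$ is strictly increasing in each $a_j$ when all agents are active.

For existence, apply Lemma \ref{L5}(b) with $C=\pi^*/[1-\pi^*+(n-1)(\lambda-\pi^*)]$. Then $W(\one)=\pi^*$, and $W(a)<\pi^*$ for $a\ne\one$.

Suppose that $z\to(1-\rho)l^*$ with $\rho>0$ along a subsequence of equilibria. By Appendix \ref{appB}, Lemma \ref{L3} applies, \eqref{tbound} holds, and eventually all agents are active and $q(\one)<1$. Hence $W(a)<W(\one)\le\pi^*$ and $q(a)=0$ for all $a\ne\one$. It follows that
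\[
v_i(\theta)=v_i(\zero)\prod_{j\ne i}I_j^{\theta_j}.
\]
By Lemma \ref{L1}(c), the principal commits at most one offense. So for $j\ne i$,
\[
\frac{v_i^0}{v_i(\zero)}\ge1+p_j(I_j-1)=1+\mu(\zero)t_j .
\]
By \eqref{tbound}, the right side is bounded away from $1$. This contradicts Lemma \ref{L3}. Therefore $\liminf z\ge l^*$.

If $\lambda=1$, Lemma \ref{L2} gives $q(\one_N)<1$, so $Z(\one_N)\le l^*$. Then $z\le Z(\one_N)\le l^*$ by \eqref{bayes}, and $z\to l^*$.

\paragraph{Statement 2, Characterization:} In a symmetric equilibrium all agents are active. By Lemma \ref{L2}, eventually $q<1$ everywhere, so $V_i(a)\le0$ for all $i$ and $a$.

By symmetry, all accusers' charges have the same posterior probability. If $a_i=1$ and $a_j=0$, then
\[
\Pr(\theta_i=1,\theta_j=0\mid a)=\frac Ir\,\Pr(\theta_i=0,\theta_j=1\mid a).
\]
So the accusers' charges attain the maximum in \eqref{blend}. Hence $V_i(1,a_{-i})=0$ whenever $h_i(a_{-i})>0$.

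Since $\lambda<\pi^*$, $u_i(\theta)$ is positive when $\theta_i=1$ and negative when $\theta_i=0$. Lemma \ref{L1}(a) therefore gives $u_i(\theta)v_i(\theta)\le u_i(\theta)k$ on the support of $\mu$. Thus
\begin{align*}
0=\sum_{a_{-i}}h_i(a_{-i})V_i(1,a_{-i})&=\sum_\theta\mu(\theta)\Psi^{\theta_i}u_i(\theta)v_i(\theta)\\
&\le k\sum_\theta\mu(\theta)\Psi^{\theta_i}u_i(\theta)=k\sum_{a_{-i}}V_i(1,a_{-i}).
\end{align*}
Each term of the last sum is nonpositive, so $V_i(1,a_{-i})=0$ for every $a_{-i}$.

The matrix $\big(\Pr(a_{-i}\mid\theta_{-i})\big)$ is a tensor product of $2\times2$ matrices with determinant $\Delta>0$, so it is invertible. It follows that for every $\theta_{-i}$,
\begin{equation}\label{balance}
\mu(1,\theta_{-i})\Psi^1u_i(1,\theta_{-i})+\mu(0,\theta_{-i})\Psi^0u_i(0,\theta_{-i})=0 .
\end{equation}
By \eqref{u}, these equations have a unique solution among probability distributions. It has full support and is given by
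\begin{equation}\label{product}
w(\theta)=\frac{l^*}\kappa\Big(\frac\kappa I\Big)^{|\theta|}\qquad\text{for }\theta\ne\zero .
\end{equation}
In particular, offenses are independent when $\lambda=0$.

Full support and Lemma \ref{L1}(a) give $v_i\equiv k$. By Lemma \ref{L4}, $I\to\infty$. The stated limits follow from
\[
z=\frac{l^*}\kappa\Big[\Big(1+\frac\kappa I\Big)^n-1\Big],\qquad Z(a)=\frac{l^*}\kappa\Big[(1+\kappa)^{|a|}\Big(1+\frac{\kappa r}I\Big)^{n-|a|}-1\Big].
\]

\paragraph{Statement 2, Existence:} For $(\omega,g)\in[-K,nc]\times[b/2,3b/2]$, give the agents the cutoffs $\omega^0=\omega$ and $\omega^1=\omega+g$. Define $\mu$ by \eqref{product}, and let $q(a)=k|a|$ with $k=1/(L\Delta)$. The principal is then indifferent among all profiles.

Let $f^d=\Pr(a_j=1\mid\theta_i=d)$ for $j\ne i$. Then $v^d=k$ and $A^d=k(1+(n-1)f^d)$. The cutoff equations \eqref{cut} say that $(\omega,g)$ is a fixed point of
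\[
(\omega,g)\mapsto\Big(-K\Delta+c\big(1+(n-1)f^0\big),\;\;b+c(n-1)(f^1-f^0)\Big).
\]
Once $nc\le b/2$, this is a continuous map of the rectangle into itself. It has a fixed point by Brouwer's theorem.

At these fixed points $K\Delta\to\infty$. Otherwise, along a subsequence, $K\Delta$ and hence $\omega$ would be bounded. Then $\Delta$ would be bounded away from zero, which is a contradiction. So eventually $q(\one)=nc/(K\Delta)<1$.

Finally, \eqref{balance} gives $V_i(1,a_{-i})=0$. It also gives $V_i(0,a_{-i})<0$, since $(1-\Psi^1)/\Psi^1<(1-\Psi^0)/\Psi^0$. The judge therefore acquits at $a=\zero$ and is indifferent at every other profile.

\paragraph{Statement 3:} Fix $J>1$ and apply Lemma \ref{L5}(a) with $w=l^*/I$. When $\lambda=\pi^*$, we have $W(a)=(1-\pi^*)wI=\pi^*$ for $a\ne\zero$, and $W(\zero)=(1-\pi^*)wr<\pi^*$. The outcome is thus an equilibrium, and $z=nl^*/I\to nl^*/J$. \qed

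\end{document}
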